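\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ncons}{N_{\mathrm{cons}}}
\newcommand{\Nany}{N_{\mathrm{any}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Worst-Case Complexity of Kelley's Cutting-Plane Method\\ in a Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelley's cutting-plane method minimizes a convex function by repeatedly minimizing the maximum of the tangent planes found so far. It underlies Benders decomposition, column generation and several solvers in machine learning. However, its worst-case complexity has remained undetermined. In dimension $d$, the standard analysis gives $O(\eps^{-d})$ iterations for accuracy $\eps$, while an example of Nemirovski takes $\Omega(\eps^{-(d-2)/2})$ iterations if ties in the subproblems are broken badly. This paper determines the complexity for every fixed $d\ge2$. When the subproblems have unique solutions, or ties are broken by a consistent rule such as the lexicographic one, we show that the worst case is $\Theta(\log^{d+1}(1/\eps))$ iterations. No smoothness, growth or polyhedrality is assumed. When ties are broken arbitrarily, we show that Nemirovski's example is the worst one up to logarithmic factors. The proofs adapt the one-vs-rest viewpoint from the theory of generalized neural collapse: an iterate is compared with the convex hull of its predecessors, instead of with each of them separately.
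\end{abstract}

\section{Introduction}

The cutting-plane method of \citet{cheney} and \citet{kelley} is one of the oldest algorithms for nonsmooth convex optimization. It maintains a piecewise linear lower model of the objective, queries a minimizer of the model, and adds the tangent plane at that point. The same loop appears in Benders decomposition \citep{benders}, in column generation \citep{dw}, and in the training of structured predictors \citep{joachims,teo}. For an $L$-Lipschitz function on a set of diameter $D$ in $\R^d$, write $\kappa=LD/\eps$. The textbook account of the number of iterations needed for accuracy $\eps$ rests on two facts:
\begin{itemize}
\item \textbf{\emph{Packing Upper Bound:}} Until the method stops, its iterates are pairwise $\eps/L$ apart, so there are $O(\kappa^d)$ of them.
\item \textbf{\emph{Instability Lower Bound:}} On an example due to Nemirovski, the iterates can wander over a sphere for $\Omega(\kappa^{(d-2)/2})$ steps \citep[Chapter XV]{hul}.
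\end{itemize}
Slow examples of this kind are the usual motivation for stabilized variants such as level methods \citep{lnn}.

However, these facts leave two questions open:
\begin{itemize}
\item The two exponents differ by more than a factor of two. What is the true exponent?
\item In the slow example the model has a continuum of minimizers, and the worst ones are selected. How slow can the method be when the minimizer is unique, or is selected by a standard rule?
\end{itemize}

A similar pair of exponents occurs in the work of \citet{jiang} on neural collapse. They distinguish the \emph{one-vs-one} distance between two points of a configuration from the \emph{one-vs-rest} distance between a point and the convex hull of the others. Their key observation is that minimizing a maximum of linear functions is governed by the second notion. This brings convexity into play, including Carath\'eodory's theorem, which pairwise distances do not see. Kelley's method minimizes a maximum of linear functions at every step, yet its standard analysis is purely one-vs-one. We give a one-vs-rest analysis.

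\paragraph{Contributions.} This paper answers both questions for every fixed dimension $d\ge2$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $d$ only.
\begin{itemize}
\item \textbf{The Complexity Problem: A Tight Polylogarithmic Bound.} In Section~\ref{sec:setup} we define \emph{consistent} runs. They include all runs with unique minimizers, and all runs that use the lexicographic or the minimum-norm rule. In Section~\ref{sec:main} we show that every consistent run stops after $O(\log^{d+1}\kappa)$ iterations. We also construct instances without any ties that need $\Omega(\log^{d+1}\kappa)$ iterations.
\item \textbf{The Tie-Breaking Problem: The Exact Exponent.} Under arbitrary tie-breaking, the lower bound computed by the method still takes only $O(\log^{d+1}\kappa)$ values. Polynomial slowness is therefore caused only by stalling. In Section~\ref{sec:ties} we bound the length of a stall and obtain the worst case $\kappa^{(d-2)/2+o(1)}$.
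\item \textbf{Guarantees for Related Methods.} In Section~\ref{sec:implications} we show that Kelley's original constrained formulation has consistent worst case $\Theta(\log^d\kappa)$. We also obtain polylogarithmic bounds for regularized cutting-plane methods and for the fully corrective method that computes the distance to a convex set.
\end{itemize}

\paragraph{Related work.} Packing bounds with exponent $d$ are proved by \citet{mutapcic} for cutting-set methods, and by \citet{lan} and \citet{zhangsun} for cutting-plane methods and their multistage extensions. The last work also gives a lower bound with exponent $d/2-1$ for convex multistage problems. \citet[Section 3.3]{nesterov} presents an example that is exponential in $d$; like Nemirovski's, it exploits ties. Faster rates are known under extra hypotheses, namely strong convexity \citep{wolfe}, a strongly convex regularizer \citep{teo}, or polyhedral structure with a rate depending on the polytope \citep{lj,zgu}. In one dimension the constrained method is Newton's method, and a logarithmic bound follows from the potential argument of \citet{radzik}. To our knowledge, no bound subpolynomial in $\kappa$ was known for general convex functions when $d\ge2$, under the rules considered here.

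Besides the viewpoint of \citet{jiang}, we use three standard devices. These are bases of maximal volume, also called barycentric spanners \citep{ak}; epochs in which a determinant at most doubles \citep{aps}; and packing on an outer parallel surface \citep{dudley,bi}. The last device halves packing exponents, but by itself it gives only polynomial bounds.

\section{Kelley's Method and One-vs-Rest Separation}\label{sec:setup}

In this section we first describe the method and the quantities to be determined. We then introduce \emph{clearing} indices, which express the separation property behind our analysis.

\subsection{Basic Concepts of the Cutting-Plane Method}

Let $X\subset\R^d$ be compact and convex with diameter at most $D$. Let $f$ be convex on $X$. At a query point $x_j$, an oracle returns $f(x_j)$ and a subgradient $g_j$ with $\|g_j\|\le L$, where $\|\cdot\|$ is the Euclidean norm. The corresponding \emph{cut} and \emph{model} are
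\[
\ell_j(x)=f(x_j)+\ip{g_j}{x-x_j},\qquad F_j=\max_{0\le i\le j}\ell_i .
\]
Starting from any $x_0\in X$, Kelley's method computes, for $j\ge1$,
\begin{equation}\label{eq:kelley}
x_j\in\argmin_{x\in X}F_{j-1}(x),\qquad m_j=F_{j-1}(x_j),\qquad \Delta_j=\min_{0\le i\le j}f(x_i)-m_j .
\end{equation}
The numbers $m_j$ are nondecreasing lower bounds on $\min_X f$. Hence the gap $\Delta_j$ is nonincreasing, and it bounds the error of the best iterate. The \emph{length} of a run is the number $N$ of indices $j\ge1$ with $\Delta_j>\eps$. We assume $\kappa=LD/\eps\ge2$ throughout.

\begin{definition}[Consistent run]
A \emph{convex order} is an asymmetric relation $\prec$ such that $\{x:x\prec y\}$ is convex for every $y$. A run is \emph{consistent} if there is a convex order such that each iterate precedes all other minimizers of its subproblem.
\end{definition}

The lexicographic order is convex. So is the relation $\|x\|<\|y\|$, which selects the minimizer of least norm. A run in which every subproblem has a unique minimizer is consistent, by taking the empty relation. We write $\Ncons(d,\kappa)$ for the largest length of a consistent run over all instances, and $\Nany(d,\kappa)$ for the largest length of any run.

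\subsection{Cut Sequences and Clearing Indices}

Our upper bounds use only the following properties of a run.

\begin{definition}[Cut sequence]\label{def:cut}
A \emph{cut sequence} in $\R^n$ with range $M\ge1$ consists of points $z_1,\dots,z_N$ and affine functions $a_1,\dots,a_N$ such that $v_j:=a_j(z_j)>0$ and
\begin{align}
a_i(z_j)&\le0 &&\text{for all } i<j,\label{eq:C1}\\
-Mv_j\le a_i(z_j)&\le v_j &&\text{for all } i,j.\label{eq:C2}
\end{align}
An index $j<N$ is \emph{clearing} if for every $z\in\conv\{z_1,\dots,z_j\}$ there is an $i\le j$ with $a_i(z)>0$.
\end{definition}

A run of \eqref{eq:kelley} gives a cut sequence in $\R^{d+1}$ with range $2\kappa$, by taking $z_j=(x_j,m_j)$ and $a_i(x,s)=\ell_i(x)-s$ (see Appendix~\ref{app:upper}).

\paragraph{Interpretation of clearing.} Condition \eqref{eq:C1} says that $z_{j+1}$ is separated from each earlier point by the cut made at that point. This one-vs-one statement is all that the packing bound uses. At a clearing index, the cuts separate $z_{j+1}$ from the entire convex hull of the earlier points, which is a one-vs-rest statement. To see the difference, place many points on a circle and cut off each by a small cap. They are pairwise separated, but the center of the circle survives. Some cut must remove the center, and by \eqref{eq:C2} that cut cannot be much violated at any point of the circle. It must therefore have a gentle slope. We will show that gentle cuts are scarce.

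\section{Theoretical Analysis of Consistent Runs}\label{sec:main}

We first bound the number of clearing indices in an arbitrary cut sequence. We then apply the bound to Kelley's method and show that the result is tight. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Preparation: Counting Clearing Indices}

Define
\begin{equation}\label{eq:T}
T(n,M)=(3n+3)^{2n+2}\bigl(1+(n+1)\log_2M\bigr).
\end{equation}

\begin{theorem}[Few clearing indices]\label{thm:clearing}
A cut sequence in $\R^n$ with range $M$ has at most $2\,T(n,M)^n$ clearing indices.
\end{theorem}

The proof has two steps. From any starting time, at most $T(n,M)$ cuts are gentle on the points seen since that time. On the other hand, at a clearing index $n$ cuts suffice to remove the convex hull, and they must include a gentle cut for \emph{every} starting time. Restarting the clock at most $n$ times then identifies the index.

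The next lemma shows that minimization produces clearing indices.

\begin{lemma}[Minimization clears the past]\label{lem:min}
Let $\varphi$ be a convex function on a convex set $Z\subseteq\R^n$. Consider a cut sequence in which each $z_j$ minimizes $\varphi$ over $P_j=\{z\in Z: a_i(z)\le0\text{ for all }i<j\}$.
\begin{itemize}
\item[(a)] If $\varphi(z_{j+1})>\varphi(z_j)$, then $j$ is clearing.
\item[(b)] If, in some convex order, each $z_j$ precedes all other minimizers of $\varphi$ over $P_j$, then every $j<N$ is clearing.
\end{itemize}
\end{lemma}

\subsection{Main Result: The Complexity of Consistent Runs}

\paragraph{The upper bound.} Applying these results in dimension $n=d+1$ gives the following.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $N$ be the length of a run of Kelley's method, and put $\bar N=1+2\,T(d+1,2\kappa)^{d+1}$.
\begin{itemize}
\item[(a)] For every run, the sequence $m_1,\dots,m_N$ takes at most $\bar N$ distinct values.
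\item[(b)] For every consistent run, $N\le \bar N=O(\log^{d+1}\kappa)$.
\end{itemize}
\end{theorem}

\paragraph{The lower bound.} One might suspect that a better analysis would give linear convergence. It would not: all $d+1$ logarithms are needed.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $K\ge2$. There are a polytope $X\subset\R^d$, a convex piecewise linear function $f$ on $\R^d$ and a point $x_0\in X$, with $LD\le2^{20dK}$, such that the following holds for all $j\le K^{d+1}$. The subproblem defining $x_j$ (for $j\ge1$) has a unique minimizer, $f$ is differentiable at $x_j$, and $f(x_j)>\min_Xf+1$.
\end{theorem}

The instance makes the iterates count through all $d$-digit numbers in base $K$ near a corner of $X$, and repeats the count at $K$ different corners. Since there are no ties, the bound applies to every tie-breaking rule. It also concerns the true error, so a better stopping test does not help. Taking $K=\lfloor(\log_2\kappa)/(20d)\rfloor$ and rescaling, we obtain our main result.

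\begin{corollary}
For every fixed $d\ge2$, we have $\Ncons(d,\kappa)=\Theta(\log^{d+1}\kappa)$ as $\kappa\to\infty$.
\end{corollary}

\subsection{Insights on the Convergence Rate}

Theorem~\ref{thm:upper} says that a consistent run satisfies
\[
\Delta_j\le C_d\,LD\exp\bigl(-c_d\,j^{1/(d+1)}\bigr)
\]
for some constants $C_d,c_d>0$. The error thus decays faster than every power of $j$ on every Lipschitz convex function. By Theorem~\ref{thm:lower}, the exponent $1/(d+1)$ in this uniform bound is optimal. This is a statement about fixed dimension. The constant in $\bar N$ grows like $d^{2d^2}$ to leading order in the exponent, and Theorem~\ref{thm:lower} with $K=2$ shows that the method is not polynomial in $d$ and $\log\kappa$ jointly, even without ties.

\section{The Tie-Breaking Problem: Arbitrary Runs}\label{sec:ties}

Call a maximal interval of indices in $\{1,\dots,N\}$ on which $m_j$ is constant a \emph{plateau}. By Theorem~\ref{thm:upper}(a), every run has few plateaus, so it remains to bound their length. The iterates of a plateau lie in a hyperplane. Within it they behave like points on a convex surface, where a one-vs-rest margin $\rho$ corresponds to a one-vs-one distance of order $\sqrt\rho$, as on the sphere in \citet{jiang}. This explains the exponent $(d-2)/2$.

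\begin{lemma}[Length of a plateau]\label{lem:plateau}
A plateau has $O(\kappa^{(d-2)/2})$ indices if $d\ge3$, and $O(\log^2\kappa)$ indices if $d=2$.
\end{lemma}

\begin{theorem}[Arbitrary tie-breaking]\label{thm:any}
For every fixed $d\ge3$,
\[
\Omega\bigl(\kappa^{(d-2)/2}\bigr)\le\Nany(d,\kappa)\le O\bigl(\kappa^{(d-2)/2}\log^{d+1}\kappa\bigr).
\]
Moreover, $\Nany(2,\kappa)=O(\log^5\kappa)$.
\end{theorem}

The lower bound here is Nemirovski's; the upper bounds are new. In particular, three is the smallest dimension in which bad tie-breaking can make the method polynomially slow.

\section{Implications for Related Methods}\label{sec:implications}

\paragraph{Convex constraints.} \citet{kelley} stated his method for minimizing a linear function over $\{x\in X:G(x)\le0\}$, where $G$ is convex. Step $j\ge1$ minimizes the objective over $X$ subject to the linearizations of $G$ at $x_1,\dots,x_{j-1}$. The method stops when $G(x_j)\le\eps$ or the subproblem is infeasible. If $G$ is a supremum of affine functions, this is the exchange method that adds a most violated constraint. Let $L$ now bound the subgradients of $G$.

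\begin{theorem}\label{thm:constrained}
For every fixed $d\ge1$, the worst-case number of iterations in a consistent run of the constrained method is $\Theta(\log^d\kappa)$.
\end{theorem}

\paragraph{Regularized problems.} To minimize $\psi+f$ with $\psi$ convex and continuous on $X$, one often keeps $\psi$ exact and models only $f$ \citep{joachims,teo}. This amounts to replacing $F_{j-1}$ and $f$ in \eqref{eq:kelley} by $\psi+F_{j-1}$ and $\psi+f$. We prove Theorem~\ref{thm:upper} in this generality, with the same $\bar N$, which does not depend on $\psi$. If $\psi$ is strictly convex, then every run is consistent.

\paragraph{Computing a one-vs-rest distance.} Let $C\subset\R^d$ be a compact convex set contained in the ball of radius $L$ around a point $w$. The fully corrective version of the algorithm of \citet{gilbert} starts from a unit vector $h_0$. It lets $c_j$ maximize $\ip{c}{h_j}$ over $c\in C$, lets $p_j$ be the projection of $w$ onto $\conv\{c_0,\dots,c_{j-1}\}$, and sets $h_j=(w-p_j)/\|w-p_j\|$. It stops if $p_j=w$.

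\begin{corollary}\label{cor:gilbert}
For $\eps\le L$, this algorithm reaches $\|w-p_j\|\le\dist(w,C)+\eps$ within $O(\log^{d+1}(2L/\eps))$ iterations, whatever the shape of $C$.
\end{corollary}

\section{Conclusion}

We have determined the worst-case complexity of Kelley's method in every fixed dimension $d\ge2$. It is $\Theta(\log^{d+1}\kappa)$ when ties are absent or broken consistently, and $\kappa^{(d-2)/2+o(1)}$ when they are broken arbitrarily. Both upper bounds come from asking how often the cuts can remove the convex hull of all past iterates. We have not determined the logarithmic factors for arbitrary runs, nor the best dependence of the constants on $d$. Multistage methods are another open case: a later cut can exceed an earlier one at its own query point, so \eqref{eq:C2} fails for them.

\newpage
\appendix
\part*{Appendix}

\section{Organization and Basic Tools}

We first record three known results. Appendix~\ref{app:proofs} then proves the statements of Sections~\ref{sec:main}--\ref{sec:implications} in order.

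\begin{theorem}[Helly's theorem]\label{thm:helly}
If finitely many convex subsets of $\R^n$ have empty intersection, then some $n+1$ or fewer of them have empty intersection.
\end{theorem}

\begin{lemma}[Basis of maximal volume]\label{lem:spanner}
Every finite set of vectors contains a basis of its span in which each vector of the set has all coordinates in $[-1,1]$.
\end{lemma}
\begin{proof}
Choose a basis from the set whose determinant, taken in the span, has the largest absolute value. Then apply Cramer's rule.
\end{proof}

\begin{lemma}[{\citealp[Appendix C]{jiang}}]\label{lem:duality}
Let $p$ be the projection of $w$ onto $\conv\{c_0,\dots,c_k\}$, and suppose $p\ne w$. Then $\min_{\|h\|\le1}\max_i\ip{c_i-w}{h}=-\|w-p\|$, and the unique minimizer is $(w-p)/\|w-p\|$.
\end{lemma}

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:clearing}}

For each $q$, define the vector $c_q\in\R^N$ by $c_q(i)=a_i(z_q)/v_q$. By Definition~\ref{def:cut},
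\begin{equation}\label{eq:columns}
c_q(q)=1,\qquad c_q(i)\le0\ \text{ for } i<q,\qquad -M\le c_q(i)\le1\ \text{ for all } i.
\end{equation}
Each $c_q$ is the image of $(z_q,1)/v_q\in\R^{n+1}$ under one fixed linear map. Hence the $c_q$ span a subspace $E$ of dimension $r$ with $1\le r\le n+1$.

For $p\le i$, we call the index $i$ \emph{$p$-gentle} if
\[
|c_q(i)|\le2(n+1)\qquad\text{for all } q \text{ with } p\le q\le i .
\]
Note that $p$ itself is $p$-gentle.

\begin{lemma}\label{lem:few}
For each $p$, at most $T(n,M)$ indices are $p$-gentle.
\end{lemma}
\begin{proof}
Normalize the determinant on $E$ so that its largest absolute value, over $r$-tuples of vectors of $E$ with sup-norm at most $1$, equals $1$. Let $u_1,\dots,u_r$ attain this value. For $i\ge p$, let $V_i$ be the largest absolute determinant of $r$ vectors chosen from $\{u_1,\dots,u_r,c_p,\dots,c_i\}$. Then $V_i$ is nondecreasing in $i$, and $1\le V_i\le M^r$ by \eqref{eq:columns}. Divide the indices $i\ge p$ into epochs according to the value of $\lfloor\log_2V_i\rfloor$. There are at most $1+(n+1)\log_2M$ epochs.

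Fix an epoch with first index $e$, and let $b_1,\dots,b_r$ attain $V_e$. For $i$ in the epoch, write $c_i=\sum_k t_k(i)\,b_k$. By Cramer's rule, $|t_k(i)|\le V_i/V_e<2$. So the vector $t(i)\in\R^r$ lies in the $\ell_1$ ball of radius $2r$.

Let $i<i'$ be two $p$-gentle indices in the epoch. Each $b_k$ is either one of $u_1,\dots,u_r$ or a vector $c_q$ with $p\le q\le e\le i$. In both cases $|b_k(i)|\le2(n+1)$. Using \eqref{eq:columns},
\[
1\le c_i(i)-c_{i'}(i)=\sum_k\bigl(t_k(i)-t_k(i')\bigr)b_k(i)\le2(n+1)\,\|t(i)-t(i')\|_1 .
\]
The vectors $t(i)$ of the $p$-gentle indices in the epoch are therefore at mutual $\ell_1$ distance at least $1/(2n+2)$. Comparing volumes of $\ell_1$ balls, their number is at most $(1+8r(n+1))^r\le(3n+3)^{2n+2}$. Multiplying by the number of epochs gives \eqref{eq:T}.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $j$ be clearing. There is a set $B\subseteq\{1,\dots,j\}$ with $|B|\le n$ that contains a $p$-gentle index for every $p\le j$.
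\end{lemma}
\begin{proof}
The hull $H=\conv\{z_1,\dots,z_j\}$ and the sets $\{a_i\le0\}$, $i\le j$, have empty intersection. By Theorem~\ref{thm:helly}, so do at most $n+1$ of them. The sets $\{a_i\le0\}$ all contain $z_{j+1}$, so $H$ must be among those chosen. Thus there is a set $B$ of at most $n$ indices such that every point of $H$ has $a_i>0$ for some $i\in B$.

Now fix $p\le j$. Apply Lemma~\ref{lem:spanner} to $\{c_p,\dots,c_j\}$, obtaining a basis $\{c_q\}_{q\in Q}$ with $1\le|Q|\le n+1$. The point
\[
\bar z=\Bigl(\sum_{q\in Q}\frac{1}{v_q}\Bigr)^{-1}\sum_{q\in Q}\frac{z_q}{v_q}
\]
lies in $H$. So $a_i(\bar z)>0$ for some $i\in B$, which means that $\sum_{q\in Q}c_q(i)>0$. In particular $c_q(i)>0$ for some $q\in Q$, and \eqref{eq:columns} gives $i\ge q\ge p$. Since the positive terms of the sum outweigh the negative ones and each is at most $1$,
\[
\sum_{q\in Q}|c_q(i)|\le2\sum_{q\in Q}\max\{c_q(i),0\}\le2(n+1).
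\]
Each of $c_p,\dots,c_j$ is a combination of the basis vectors with coefficients in $[-1,1]$. Its $i$-th entry is therefore at most $2(n+1)$ in absolute value. As $p\le i\le j$, the index $i$ is $p$-gentle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clearing}]
Let $j$ be clearing, and let $B$ be as in Lemma~\ref{lem:basis}. Set $i_0=0$. As long as $i_{k-1}<j$, let $i_k$ be the largest $(i_{k-1}+1)$-gentle index that is at most $j$. It exists because $i_{k-1}+1$ is such an index. The sequence increases strictly, so it ends with $i_s=j$ for some $s\ge1$.

For each $k\le s$, the set $B$ contains an $(i_{k-1}+1)$-gentle index. By the maximality of $i_k$, this index lies in $\{i_{k-1}+1,\dots,i_k\}$. These $s$ intervals are disjoint, so $s\le|B|\le n$.

Thus every clearing index is the end of a chain $0=i_0<i_1<\dots<i_s$ with $s\le n$ in which each $i_k$ is $(i_{k-1}+1)$-gentle. By Lemma~\ref{lem:few}, there are at most $T=T(n,M)$ choices for $i_k$ once $i_{k-1}$ is given. The number of chains is at most $T+T^2+\dots+T^n\le2T^n$.
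\end{proof}

\subsection{Proof of Lemma~\ref{lem:min}}

\begin{proof}
The sets $P_j$ decrease, so $\varphi(z_j)$ is nondecreasing. Suppose that $j<N$ is not clearing. Then some convex combination $z=\sum_{q\le j}\lambda_qz_q$ lies in $P_{j+1}$, and
\[
\varphi(z_{j+1})\le\varphi(z)\le\sum_q\lambda_q\varphi(z_q)\le\varphi(z_j)\le\varphi(z_{j+1}).
\]
Equality holds throughout. This proves (a).

For (b), let $\lambda_q>0$. Equality gives $\varphi(z_q)=\varphi(z_{j+1})$, so $z_{j+1}$ minimizes $\varphi$ over $P_q$. It differs from $z_q$ because $a_q(z_{j+1})\le0<a_q(z_q)$. Hence $z_q\prec z_{j+1}$. Since the order is convex, $z\prec z_{j+1}$. But $z$ minimizes $\varphi$ over $P_{j+1}$, so either $z=z_{j+1}$ or $z_{j+1}\prec z$. Both contradict asymmetry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
We include the convex term $\psi$ of Section~\ref{sec:implications}; the theorem as stated is the case $\psi=0$. It suffices to consider any finite $N$ with $\Delta_N>\eps$. For $1\le j\le N$ set
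\[
s_j=F_{j-1}(x_j),\qquad z_j=(x_j,s_j),\qquad a_j(x,s)=\ell_j(x)-s .
\]
Then $v_j=f(x_j)-s_j\ge\Delta_j>\eps$. Condition \eqref{eq:C1} holds by the definition of $s_j$. The upper bound in \eqref{eq:C2} holds because $\ell_i\le f$. For the lower bound, use $s_j\le f(x_j)$ and $f(x_j)-f(x_i)\le\ip{g_j}{x_j-x_i}$ to get
\[
-a_i(z_j)\le f(x_j)-\ell_i(x_j)\le\ip{g_j-g_i}{x_j-x_i}\le2LD\le2\kappa v_j .
\]
So we have a cut sequence in $\R^{d+1}$ with range $2\kappa$.

Let $Z=\{(x,s):x\in X,\ s\ge\ell_0(x)\}$ and $\varphi(x,s)=\psi(x)+s$. Then $P_j$ is the epigraph of $F_{j-1}$ over $X$. The minimizers of $\varphi$ over $P_j$ are the points $(x,F_{j-1}(x))$ for which $x$ solves the $j$-th subproblem, and $\varphi(z_j)=m_j$. By Lemma~\ref{lem:min}(a), each $j<N$ with $m_{j+1}>m_j$ is clearing. Theorem~\ref{thm:clearing} now gives (a).

If the run is consistent, order the pairs $(x,s)$ by their first components. This is a convex order, and distinct minimizers over $P_j$ have distinct first components. By Lemma~\ref{lem:min}(b), all $N-1$ indices $j<N$ are clearing. Theorem~\ref{thm:clearing} gives (b).
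\end{proof}

\subsection{A Counter Made of Cuts}\label{app:counter}

The following construction is used for Theorems~\ref{thm:lower} and~\ref{thm:constrained}. Let $d\ge1$, $K\ge2$ and $\Gamma\ge1$, and put $R=4d+1$. A \emph{word} is a vector $k\in\{0,\dots,K-1\}^d$. We write $k<k'$ for the lexicographic order, and call $(K-1,\dots,K-1)$ the \emph{final} word. Set
\[
y^k=(R^{k_1},\dots,R^{k_d}),\qquad \nu_k=\Gamma\,2^{dK-(k_1+\dots+k_d)}>\Gamma .
\]
For a nonfinal word $k$, let $p=p(k)$ be the last position with $k_p<K-1$, and define the affine function
\begin{equation}\label{eq:counter}
A_k(y)=\nu_k\Bigl[\,1+\frac{1-y_p/R^{k_p}}{4d}+\sum_{i<p}\frac{1-y_i/R^{k_i}}{2d}\Bigr].
\end{equation}

\begin{lemma}[Counter]\label{lem:counter}
Let $k$ be a nonfinal word in (a)--(c), and any word in (d).
\begin{itemize}
\item[(a)] $A_k(y^k)=\nu_k$, and $A_k(y^{k'})\le0$ for $k'>k$.
\item[(b)] $A_k(y^{k'})<\nu_{k'}$ for $k'<k$.
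\item[(c)] $A_k(y)<0$ if all $y_i\ge0$ and $y_1\ge3R^K$.
\item[(d)] $y^k$ is the lexicographically least point of $\{y\in[1,\infty)^d: A_{k'}(y)\le0\text{ for all }k'<k\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The bracket in \eqref{eq:counter} is $1$ plus one term for each position $i\le p$. For nonnegative $y$, each term is at most $1/(2d)$, so the positive terms add up to at most $1/2$. At $y=y^{k'}$, the term of a position $i<p$ is at most $-2$ if $k'_i>k_i$. The term of position $p$ equals $-1$ if $k'_p=k_p+1$, and is at most $-2$ if $k'_p\ge k_p+2$.

(a) At $y^k$ all terms vanish. If $k'>k$, the first position $q$ where the words differ has $k'_q>k_q$, so $q\le p$. If $q<p$, the bracket is at most $3/2-2<0$. If $q=p$, the terms with $i<p$ vanish and the bracket is at most $1-1=0$.

(b) We may assume that the bracket is positive. Then $k'_i\le k_i$ for $i<p$, and $k'_p\le k_p+1$. Also $k'_i\le K-1=k_i$ for $i>p$. If $k'_p\le k_p$, then $k'$ has a smaller digit sum than $k$. So $\nu_{k'}\ge2\nu_k$, while the bracket is at most $3/2$. If $k'_p=k_p+1$, then $k'<k$ forces $k'_i<k_i$ for some $i<p$. So $\nu_{k'}\ge\nu_k$, while the bracket is at most $1/2$.

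(c) Here $y_1/R^{k_1}\ge3R$, so the term of position $1$ is at most $-3$.

(d) The point $y^k$ belongs to the set by (a). Let $y$ belong to the set and agree with $y^k$ in all positions before $q$. We show that $y_q\ge R^{k_q}$. This is clear if $k_q=0$. Otherwise take $k'=(k_1,\dots,k_{q-1},k_q-1,K-1,\dots,K-1)$. Then $k'<k$ and $p(k')=q$, and
\begin{equation}\label{eq:carry}
A_{k'}(y)=\frac{\nu_{k'}}{4d\,R^{k_q-1}}\,\bigl(R^{k_q}-y_q\bigr).
\end{equation}
So $A_{k'}(y)\le0$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We first build an instance that is slow under a lexicographic rule, and then remove the ties.

\medskip\noindent\textbf{The instance.} Write $x=(\xi_1,\dots,\xi_d)$ and $t_\tau=8^\tau$. Use the counter with $\Gamma=3t_K^3$, and put $\Lambda=6t_K^2R^K$. For $u>0$ let $h_u(x)=\xi_1-2u\xi_2+u^2$. The domain is
\[
X=\bigl\{x\in[0,t_{K+1}^2]^d:\ h_{t_\tau}(x)\ge0\text{ and }h_{t_\tau/2}(x)\ge0\text{ for }1\le\tau\le K\bigr\}.
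\]
For $1\le\tau\le K$, define local coordinates
\[
Y^\tau(x)=\bigl(1+\Lambda h_{t_\tau}(x),\ 1+\Lambda h_{t_\tau/2}(x),\ 1+\Lambda\xi_3,\ \dots,\ 1+\Lambda\xi_d\bigr).
\]
This is an affine bijection of $\R^d$ that maps $X$ into $[1,\infty)^d$. Let $x^{\tau,k}$ be the point with $Y^\tau(x^{\tau,k})=y^k$. Let $f$ be the maximum of the affine functions
\[
b_\sigma=t_\sigma\bigl(h_{t_\sigma}-2t_\sigma^2\bigr)\quad(0\le\sigma\le K),\qquad
\ell_{\tau,k}=b_\tau+A_k\circ Y^\tau\quad(1\le\tau\le K,\ k\text{ nonfinal}).
\]
Finally, let $e_\tau=(t_\tau^2/2,\,3t_\tau/4,\,0,\dots,0)$ for $1\le\tau\le K+1$, and take $x_0=e_{K+1}$.

\medskip\noindent\textbf{Estimates near the corners.} Writing $t=t_\tau$, direct substitution gives
\[
h_u(e_\tau)=(u-t)(u-t/2),\qquad b_\sigma(e_\tau)=t^3\,\pi(t_\sigma/t),\quad\text{where }\pi(\rho)=\rho\bigl(\tfrac12-\tfrac32\rho-\rho^2\bigr).
\]
We have $t^3\ge512$ and
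\begin{equation}\label{eq:pi}
\pi(\rho)\le\tfrac{4}{512}\ \ (0<\rho\le\tfrac1{64}),\qquad \pi(\tfrac18)=\tfrac{19}{512},\qquad \pi(1)=-2,\qquad \pi(\rho)\le-512\ \ (\rho\ge8).
\end{equation}
If $\sigma\ne\tau$ and $u\in\{t_\sigma,t_\sigma/2\}$, then $u\ge4t$ or $u\le t/8$. Hence $h_u(e_\tau)\ge21t^2/64\ge21$.

At $x^{\tau,k}$, the numbers $\alpha=h_t$, $\beta=h_{t/2}$ and $\xi_3,\dots,\xi_d$ lie in $[0,R^K/\Lambda]$. Moreover $\xi_1=t^2/2+2\beta-\alpha$ and $\xi_2=3t/4+(\beta-\alpha)/t$. So $x^{\tau,k}$ differs from $e_\tau$ by at most $1/(3t_K^2)$ in each coordinate. Consequently each $h_u$ with $u\le t_K$, and each $b_\sigma$, differs by at most $1$ between these two points.

It follows that $X$ contains all the points $x^{\tau,k}$, as well as $x_0$ and the origin. Further, for $1\le\sigma\le K$ we have $Y^\sigma_1\ge\Lambda\ge3R^K$ at $x_0$, at the origin, and at every $x^{\tau,k}$ with $\tau\ne\sigma$. Lemma~\ref{lem:counter}(c) gives
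\begin{equation}\label{eq:far}
\ell_{\sigma,k'}<b_\sigma\quad\text{at all these points, for every nonfinal }k'.
\end{equation}
From \eqref{eq:pi}, the following hold at every $x^{\tau,k}$:
\begin{equation}\label{eq:bottoms}
b_{\tau-1}>b_\sigma\ \ (\sigma\ne\tau-1),\qquad b_\tau>b_\sigma\ \ (\sigma>\tau),\qquad 18\le b_{\tau-1}\le b_\tau+\Gamma .
\end{equation}

\medskip\noindent\textbf{The answers of the oracle.} At each point of interest exactly one affine piece attains the maximum.
\begin{itemize}
\item At $x_0$ it is $b_K$, by \eqref{eq:pi} and \eqref{eq:far}.
\item At $x^{\tau,k}$ with $k$ nonfinal it is $\ell_{\tau,k}$. Indeed, its value is $b_\tau+\nu_k>b_\tau+\Gamma$. This exceeds every $b_\sigma$ by \eqref{eq:bottoms}, every $\ell_{\sigma,k'}$ with $\sigma\ne\tau$ by \eqref{eq:far}, and every other $\ell_{\tau,k'}$ by Lemma~\ref{lem:counter}(a,b).
\item At $x^{\tau,k}$ with $k$ final it is $b_{\tau-1}$. Indeed, $\ell_{\tau,k'}\le b_\tau$ there by Lemma~\ref{lem:counter}(a), and the remaining comparisons are \eqref{eq:far} and \eqref{eq:bottoms}.
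\end{itemize}
So $f$ is differentiable at these points, and the cut is the piece just named. At all of them $f\ge18$. On the other hand, $f(0)=\max_\sigma(-t_\sigma^3)=-1$ by \eqref{eq:far}.

\medskip\noindent\textbf{The run.} Break ties by the lexicographic order on $(\xi_2,\dots,\xi_d)$. We claim that the method visits $x^{\tau,k}$ for $\tau=K,K-1,\dots,1$, and for each $\tau$ runs through all words $k$ in increasing order.

Suppose this is true up to the step before $x^{\tau,k}$. The current model $F$ is then the maximum of $b_\tau,\dots,b_K$, of all $\ell_{\sigma,k'}$ with $\sigma>\tau$, and of all $\ell_{\tau,k'}$ with $k'<k$. Thus
\[
F\ge\Phi:=b_\tau+\max\Bigl\{0,\ \max_{k'<k}A_{k'}\circ Y^\tau\Bigr\}.
\]
By \eqref{eq:far}, \eqref{eq:bottoms} and Lemma~\ref{lem:counter}(a), we have $F=\Phi=b_\tau$ at $x^{\tau,k}$. Call this value $\mu$.

Let $x\in X$ and $y=Y^\tau(x)$. The function $b_\tau$ depends only on $y_1$, with slope $t_\tau/\Lambda\in(0,R^{-K})$. If $y_1>R^{k_1}$, then $\Phi(x)\ge b_\tau(x)>\mu$. If $y_1<R^{k_1}$, then $k_1\ge1$, and \eqref{eq:carry} with $q=1$ provides a word $k'<k$ with $A_{k'}(y)\ge R^{-K}(R^{k_1}-y_1)$. So again $\Phi(x)>\mu$. If $y_1=R^{k_1}$, then $\Phi(x)\ge\mu$, with equality only if $A_{k'}(y)\le0$ for all $k'<k$.

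Hence $x^{\tau,k}$ minimizes $F$ over $X$. Every minimizer has $y_1=R^{k_1}$ and lies in the set of Lemma~\ref{lem:counter}(d). For fixed $y_1$, each $y_i$ with $i\ge2$ is an increasing function of $\xi_i$ alone; for $i=2$ this follows from $h_{t/2}-h_t=t\xi_2-3t^2/4$. So $x^{\tau,k}$ is the unique minimizer that is least in the chosen order. This proves the claim, and the run visits $K^{d+1}$ points after $x_0$.

\medskip\noindent\textbf{Removing the ties.} Add the linear function $\lambda_\theta(x)=\sum_{i=2}^d\theta^{i-1}\xi_i$ to $f$. This adds $\lambda_\theta$ to every cut and every model. For each model $F$ above, the point $(x^{\tau,k},\mu)$ is the unique lexicographic minimizer of $(s,\xi_2,\dots,\xi_d)$ over the polyhedron $\{(x,s):x\in X,\ s\ge F(x)\}$. It is therefore a vertex, and for small $\theta>0$ it has a smaller value of $s+\lambda_\theta(x)$ than every other vertex. So $x^{\tau,k}$ is the unique minimizer of $F+\lambda_\theta$ over $X$. There are finitely many models, so one $\theta$ works for all of them. We also take $\theta$ so small that $|\lambda_\theta|\le1$ on $X$ and $\|\nabla\lambda_\theta\|\le1$. Then every listed iterate has error greater than $1$.

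\medskip\noindent\textbf{The size of the instance.} We have $\|\nabla b_\sigma\|\le3t_K^2$, $\|\nabla Y^\tau_i\|\le3t_K\Lambda$ and $\nu_k\le\Gamma2^{dK}$. These give $L\le40\cdot8^{6K}2^{dK}R^K$. Also $D\le64\sqrt d\cdot8^{2K}$. Since $d,K\ge2$ and $R\le2^{2d}$, it follows that $LD\le2^{20dK}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plateau}}

\begin{proof}
Rescale so that $D=1$. Let the plateau start at index $p$ and have value $m$, and write $v_j=f(x_j)-m>\eps$ for $j$ in the plateau.

\medskip\noindent\textbf{Reduction to a hyperplane.} Every iterate of the plateau minimizes $F_{p-1}$ over $X$. Suppose that the convex set of these minimizers had an interior point. Then one of the cuts $\ell_i$ with $i<p$ would be identically $m$. This gives $f(x_i)=m$ and $\Delta_p=0$, a contradiction. So the iterates lie in a hyperplane, which we identify with $\R^n$ for $n=d-1$. We replace each $g_j$ by its component parallel to the hyperplane. For indices $i,j$ of the plateau,
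\begin{equation}\label{eq:plateau}
\ip{g_i}{x_i-x_j}\ge v_i\ \text{ if } i<j,\qquad \ip{g_i}{x_i-x_j}\ge v_i-v_j\ \text{ always}.
\end{equation}
These restate $\ell_i(x_j)\le m$ and $\ell_i(x_j)\le f(x_j)$. Discard the last index of the plateau. By \eqref{eq:plateau}, the others satisfy $\|g_i\|\ge v_i>0$.

Group these indices into classes with $t\le v_i<\frac32t$ and $\gamma\le\|g_i\|<\frac32\gamma$, where $t=\eps(3/2)^a$ and $\gamma=L(3/2)^{-b}$ for integers $a,b\ge0$. For a nonempty class,
\[
\rho:=t/\gamma=(3/2)^{a+b}/\kappa\le3/2 .
\]

\medskip\noindent\textbf{The size of one class.} Put $u_i=g_i/\|g_i\|$, $y_i=x_i+u_i$ and $\delta=\sqrt{\rho/6}\le1/2$. By \eqref{eq:plateau}, within the class we have $\ip{u_i}{x_i-x_j}\ge2\rho/3$ if $i<j$, and $\ip{u_i}{x_i-x_j}\ge-\rho/2$ always. For $i\ne j$ this gives
\[
\|y_i-y_j\|^2\ge4\ip{u_i-u_j}{x_i-x_j}\ge4\bigl(\tfrac23-\tfrac12\bigr)\rho=4\delta^2 .
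\]
So the open balls of radius $\delta$ around the points $y_i$ are disjoint.

Let $H$ be the convex hull of the iterates in the class, and translate so that $0\in H$. Since $\ip{u_i}{y_i-x}\ge1-\rho/2$ for all $x\in H$, and $\rho/2=3\delta^2\le\frac32\delta$,
\[
1-\tfrac32\delta\le\dist(y_i,H)\le1 .
\]
Let $\mathbb B$ be the unit ball of $\R^n$, let $S=H+(1+\delta)\mathbb B\subseteq3\mathbb B$, and let $\lambda=\max\{0,1-4\delta\}$. The small balls lie in $S$. If $\lambda>0$, they also avoid $\lambda S$, because $\lambda S\subseteq H+(1-3\delta)\mathbb B$. In either case their total volume is at most $(1-\lambda^n)\vol S\le4n\delta\,3^n\vol\mathbb B$. The class therefore has at most $4n3^n\delta^{1-n}=O(\rho^{-(d-2)/2})$ indices.

\medskip\noindent\textbf{Summing over classes.} For $d\ge3$, the sum over $a,b\ge0$ is a product of two geometric series and is $O(\kappa^{(d-2)/2})$. For $d=2$, each class has $O(1)$ indices, and $O(\log^2\kappa)$ pairs $(a,b)$ satisfy $\rho\le3/2$.
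\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
The upper bounds follow by multiplying the bounds of Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:plateau}.

For completeness we recall a version of Nemirovski's example. Let $d\ge3$ and $\eps\le1/2$. Choose $\Omega(\eps^{-(d-2)/2})$ unit vectors $w_i\in\R^{d-1}$ at mutual distance at least $2\sqrt\eps$, so that $\ip{w_i}{w_j}\le1-2\eps$ for $i\ne j$. On $X=\{(y,\eta):\|y\|\le1,\ |\eta|\le1\}$ let
\[
f(y,\eta)=\max\Bigl\{|\eta|,\ \max_i\ip{w_i}{y}-1+2\eps\Bigr\}.
\]
Here $L=1$, $D=\sqrt8$ and $\min_Xf=0$. The first two iterates may be $(0,1)$ and $(0,-1)$, with cuts $\eta$ and $-\eta$. After that, each point $(w_j,0)$ not yet visited has model value $0$ and so minimizes the model. The run may visit all these points, and $f=2\eps$ at each of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constrained}}

\begin{proof}
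Suppose that $G(x_j)>\eps$ for $j\le N$. Take $z_j=x_j$, and let $a_j$ be the linearization of $G$ at $x_j$, so that $v_j=G(x_j)$. Condition \eqref{eq:C1} holds because $x_j$ is feasible for its subproblem. As in Appendix~\ref{app:upper}, we have $G(x_j)-2LD\le a_i(x_j)\le G(x_j)$. So this is a cut sequence in $\R^d$ with range $2\kappa$. Lemma~\ref{lem:min}(b) and Theorem~\ref{thm:clearing} give $N\le1+2\,T(d,2\kappa)^d$.

For the lower bound, use the counter of Appendix~\ref{app:counter} with $\Gamma=1$. Let $X=[1,R^{K-1}]^d$, $G=\max_kA_k$ and $\eps=1$, and take the objective $\sum_i\theta^{i-1}y_i$. By Lemma~\ref{lem:counter}(a,b), the only active piece at $y^k$ for nonfinal $k$ is $A_k$, and $G(y^k)=\nu_k>1$. For small $\theta>0$, Lemma~\ref{lem:counter}(d) shows that $y^k$ is the unique solution of the subproblem with the cuts $A_{k'}$, $k'<k$. The method therefore visits all $K^d$ points $y^k$. Since $\log(LD)=O(K)$, this is $\Omega(\log^d\kappa)$.
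\end{proof}

\subsection{Proof of Corollary~\ref{cor:gilbert}}

\begin{proof}
Let $X$ be the unit ball and $f(h)=\max_{c\in C}\ip{c-w}{h}$. The cut at $h_j$ is $h\mapsto\ip{c_j-w}{h}$, and its gradient has norm at most $L$. By Lemma~\ref{lem:duality}, as long as $p_j\ne w$, the vector $h_j$ is the unique minimizer of the model and $m_j=-\|w-p_j\|$. So the algorithm is a consistent run of Kelley's method with $D=2$. Since $f\ge-\dist(w,C)$ on $X$, we have $\Delta_j\ge\|w-p_j\|-\dist(w,C)$. The claim follows from Theorem~\ref{thm:upper}(b).
\end{proof}

\end{document}
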